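# A Short Proof of Strong Convergence for a System of Variational Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kamraksa and Wangkeeree for a system of variational inclusions with Lipschitzian relaxed cocoercive mappings and a countable family of strict pseudocontractions, having a common solution in a 2-uniformly smooth Banach space. Under their step-size condition, the iteration is a vanishing perturbation of strict contractions with a common fixed point, so one norm estimate gives convergence. Strict convexity, weak continuity of the duality mapping and the AKTT-condition are not needed. Strict pseudocontractions are defined through the duality mapping, as the original proof requires. With the norm inequality printed as the definition in the original paper, the statement has a counterexample for every pseudocontraction constant in $(0,1)$.

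## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2,\ \|x^*\|=\|x\|\}.$$
The space $E$ is *2-uniformly smooth* exactly when some $K\ge1$ satisfies
$$\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2K^2\|y\|^2,\qquad \forall x,y\in E.\tag{1.1}$$
As in [1], the least such $K$ is called the *smoothness constant*. In such a space $J$ is single valued. We write $F(T)$ for the fixed point set of a mapping $T$. A mapping is *nonexpansive* if it is $1$-Lipschitzian, and a *$q$-contraction* if it is $q$-Lipschitzian with $0\le q<1$.

**Definition 1.1.** Let $E$ be 2-uniformly smooth.

(i) A mapping $\Psi:E\to E$ is *relaxed $(c,d)$-cocoercive*, where $c,d>0$, if
$$\langle \Psi x-\Psi y,J(x-y)\rangle\ge -c\|\Psi x-\Psi y\|^2+d\|x-y\|^2,\qquad\forall x,y\in E.$$

(ii) A mapping $T:E\to E$ is an *$\varepsilon$-strict pseudocontraction* of Browder–Petryshyn type (see [2, 3]), where $0\le\varepsilon<1$, if
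$$\langle (I-T)x-(I-T)y,J(x-y)\rangle\ge\varepsilon\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in E.\tag{1.2}$$
A family of *uniformly* $\varepsilon$-strict pseudocontractions is one whose members satisfy (1.2) with the same $\varepsilon$.

(iii) A mapping $M:E\to2^E$ is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Mx$ and $b\in My$. It is *$m$-accretive* if, in addition, the *resolvent* $J_{(M,\rho)}=(I+\rho M)^{-1}$ is defined on all of $E$ for every $\rho>0$.

The problem under study is to find $(x^*,y^*)\in E\times E$ with
$$0\in x^*-y^*+\rho_1(\Psi_1y^*+M_1x^*),\qquad 0\in y^*-x^*+\rho_2(\Psi_2x^*+M_2y^*).\tag{1.3}$$
Qin, Chang, Cho and Kang [4] treated (1.3), for inverse-strongly accretive $\Psi_i$, as a fixed point problem for
$$Q=J_{(M_1,\rho_1)}(I-\rho_1\Psi_1)\,J_{(M_2,\rho_2)}(I-\rho_2\Psi_2).\tag{1.4}$$
Kamraksa and Wangkeeree [1] combined this approach with the viscosity methods of Moudafi [5] and of Marino and Xu [6]. Given mappings $T_n:E\to E$, they put
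$$S_n=\Big(1-\frac{\varepsilon}{K^2}\Big)I+\frac{\varepsilon}{K^2}T_n,\qquad \Omega=F(Q)\cap\bigcap_{n=1}^\infty F(T_n),\tag{1.5}$$
and studied the following iteration, with $x_1\in E$ arbitrary:
$$\begin{aligned}
z_n&=J_{(M_2,\rho_2)}(x_n-\rho_2\Psi_2x_n),\\
y_n&=J_{(M_1,\rho_1)}(z_n-\rho_1\Psi_1z_n),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)\big[\mu S_nx_n+(1-\mu)y_n\big].
\end{aligned}\tag{1.6}$$
Their main result reads as follows.

**Theorem KW** (see [1, Theorem 3.4]). *Let $E$ be strictly convex and 2-uniformly smooth, with smoothness constant $K$ and a weakly sequentially continuous duality mapping. For $i=1,2$, let $M_i$ be $m$-accretive, let $\Psi_i$ be $L_i$-Lipschitzian and relaxed $(c_i,d_i)$-cocoercive, and let*
$$0<\rho_i<\frac{d_i-c_iL_i^2}{K^2L_i^2}.\tag{1.7}$$
*Let $\{T_n\}$ be uniformly $\varepsilon$-strict pseudocontractions with $\Omega\neq\emptyset$. Assume the AKTT-condition, namely $\sum_n\sup_{z\in B}\|S_{n+1}z-S_nz\|<\infty$ for every bounded $B\subset E$, and assume that the pointwise limit $S$ of $\{S_n\}$ has $F(S)=\bigcap_nF(S_n)$. Let $f$ be an $\alpha$-contraction, let $A$ be a strongly positive self-adjoint bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Let $\mu,\alpha_n,\beta_n\in(0,1)$ satisfy*

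*(C1) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$,*

*(C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

*Then the sequence $\{x_n\}$ in (1.6) converges strongly to a point $\tilde x$ satisfying*
$$\langle (A-\gamma f)\tilde x,J(\tilde x-z)\rangle\le0,\qquad\forall z\in\Omega,\tag{1.8}$$
*and $(\tilde x,\tilde y)$ solves (1.3), where $\tilde y=J_{(M_2,\rho_2)}(\tilde x-\rho_2\Psi_2\tilde x)$.*

**Remark 1.2.** Two points of terminology in [1] need comment.

(1) The $M_i$ are called maximal monotone there. By [1, Definition 1.7], they are accretive with everywhere defined resolvents, that is, $m$-accretive.

(2) The definition of an $\varepsilon$-strict pseudocontraction printed in [1] is
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varepsilon\|(I-T)x-(I-T)y\|^2.\tag{1.9}$$
The proof in [1] uses strict pseudocontractivity only through [1, Lemma 2.10], to conclude that $S_n$ is nonexpansive. That conclusion follows from (1.2), by a result of Zhou [3], but not from (1.9). In fact, with (1.9) in place of (1.2), Theorem KW is false for every $\varepsilon\in(0,1)$ (Examples 3.4 and 3.5). We therefore state it with (1.2). Our theorem also covers families satisfying (1.9) whenever the $S_n$ are nonexpansive, hence in every case to which the original argument applies.

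The proof in [1] first establishes boundedness, and then asymptotic regularity by Suzuki's lemma. It passes to a limit mapping, identifies $\tilde x$ by a convergence theorem for an implicit viscosity net, applies demiclosedness and the weak continuity of $J$, and ends with a recursion for $\|x_n-\tilde x\|^2$.

On the other hand, conditions such as (1.7) are known to force uniqueness. Contraction estimates for relaxed cocoercive mappings occur in the work of Verma [7] on projection methods. Saeidi [8] showed that the corresponding variational inequality in a Hilbert space has only one solution. The work closest to ours is that of Soori, O'Regan and Agarwal [9] (see also [10]) on a related scheme of Imnang in Banach spaces. They observed that the analogue of $Q$ is a contraction, so that the solution set is a singleton $\{p\}$ and the analogue of (1.8) is trivial. To obtain convergence, however, they take from Imnang's proof a limit of the form $\|\Psi x_n-\Psi p\|\to0$, and so retain that proof up to this point.

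In this paper, starting from the observation in [8, 9], we apply the contraction property to the iteration itself. This replaces all of the steps listed above by a single estimate and proves Theorem KW under fewer hypotheses. The underlying principle, that iterations of contractions are stable under vanishing errors, is classical and goes back to Ostrowski [11].

## 2. Preliminaries

In this section $E$ is 2-uniformly smooth with smoothness constant $K$. Both lemmas are known. The first is Xu's inequality [12]. In the second, (i) is standard, (ii) is due to Zhou [3], and (iii) follows from the computation in [1, Lemma 3.2], as noted for the same computation in [9]. We prove them here, so that the main theorem depends on no cited result.

**Lemma 2.1.** *For $u,v\in E$ and $t\ge0$,*
$$\|u-tv\|^2\le\|u\|^2-2t\big[\langle v,Ju\rangle-tK^2\|v\|^2\big].\tag{2.1}$$

*Proof.* Since $2\langle u+tv,Ju\rangle\le\|u+tv\|^2+\|u\|^2$, we have $\|u+tv\|^2\ge\|u\|^2+2t\langle v,Ju\rangle$. Subtract this from (1.1) with $x=u$ and $y=tv$. $\square$

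**Lemma 2.2.** *(i) If $M$ is $m$-accretive and $\rho>0$, then $J_{(M,\rho)}$ is single valued and nonexpansive.*

*(ii) If $T$ satisfies (1.2), then $I-(\varepsilon/K^2)(I-T)$ is nonexpansive.*

*(iii) If $\Psi$ is $L$-Lipschitzian and relaxed $(c,d)$-cocoercive, and $0<\rho<(d-cL^2)/(K^2L^2)$, then $I-\rho\Psi$ is a contraction.*

*Proof.* (i) If $x\in x'+\rho Mx'$ and $y\in y'+\rho My'$, accretivity gives
$$\|x'-y'\|^2\le\langle x-y,J(x'-y')\rangle\le\|x-y\|\,\|x'-y'\|.$$

(ii) In (2.1) take $u=x-y$, $v=(I-T)x-(I-T)y$ and $t=\varepsilon/K^2$. The bracket is nonnegative by (1.2).

(iii) In (2.1) take $u=x-y$, $v=\Psi x-\Psi y$ and $t=\rho$. The bracket is at least $\delta\|u\|^2$, where $\delta=d-cL^2-\rho K^2L^2>0$. Hence $\|u-\rho v\|^2\le(1-2\rho\delta)\|u\|^2$. $\square$

## 3. Main Results

Contractions and bounded linear operators are Lipschitzian, so the following theorem contains Theorem KW.

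**Theorem 3.1.** *Let $E$ be a real 2-uniformly smooth Banach space with smoothness constant $K$. For $i=1,2$, let $M_i$ be $m$-accretive, let $\Psi_i$ be $L_i$-Lipschitzian and relaxed $(c_i,d_i)$-cocoercive, and let $\rho_i$ satisfy (1.7). Let $\{T_n\}$ be uniformly $\varepsilon$-strict pseudocontractions in the sense of (1.2) or, more generally, any mappings for which the $S_n$ in (1.5) are nonexpansive. Assume that $\Omega\ne\emptyset$. Let $f,A:E\to E$ be Lipschitzian, let $\gamma>0$ and $\mu\in(0,1)$, and let $\alpha_n,\beta_n\in[0,1]$ satisfy*
$$\lim_{n\to\infty}\alpha_n=0,\qquad\limsup_{n\to\infty}\beta_n<1.\tag{3.1}$$
*Then $\Omega$ consists of one point $\tilde x$, and the sequence $\{x_n\}$ in (1.6) converges strongly to $\tilde x$. Moreover, (1.8) holds, and $(\tilde x,\tilde y)$ solves (1.3), where $\tilde y=J_{(M_2,\rho_2)}(\tilde x-\rho_2\Psi_2\tilde x)$.*

*Proof.* By Lemma 2.2, each $S_n$ is nonexpansive and $Q$ is a $q$-contraction for some $q<1$. Take $\tilde x\in\Omega$. Since $Q$ has at most one fixed point, $\Omega=\{\tilde x\}$, and (1.8) holds because $J(0)=0$. The definition of $\tilde y$ and the equation $Q\tilde x=\tilde x$ say that
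$$\tilde x-\rho_2\Psi_2\tilde x\in\tilde y+\rho_2M_2\tilde y,\qquad \tilde y-\rho_1\Psi_1\tilde y\in\tilde x+\rho_1M_1\tilde x,$$
which is (1.3).

It remains to show that $a_n=\|x_n-\tilde x\|$ tends to $0$. Put $t_n=\mu S_nx_n+(1-\mu)Qx_n$. As $y_n=Qx_n$, the iteration is
$$x_{n+1}=\beta_nx_n+(1-\beta_n)t_n+\alpha_n\big(\gamma f(x_n)-At_n\big).$$
Both $S_n$ and $Q$ fix $\tilde x$, so
$$\|t_n-\tilde x\|\le\theta a_n,\qquad\text{where }\theta=\mu+(1-\mu)q<1.$$
Consequently $\|\gamma f(x_n)-At_n\|\le Ca_n+D$, where $C=\gamma\operatorname{Lip}(f)+\operatorname{Lip}(A)$ and $D=\|\gamma f(\tilde x)-A\tilde x\|$. The triangle inequality now gives
$$a_{n+1}\le\big[1-(1-\beta_n)(1-\theta)+C\alpha_n\big]a_n+D\alpha_n.\tag{3.2}$$
By (3.1), there is $r\in(0,1)$ such that the bracket is at most $r$ for all large $n$. Let $\eta>0$. For all large $n$ we also have $D\alpha_n\le(1-r)\eta$, and therefore
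$$a_{n+1}-\eta\le r(a_n-\eta).$$
Iterating yields $\limsup_na_n\le\eta$. Since $\eta$ is arbitrary, $a_n\to0$. $\square$

**Remark 3.2.** Theorem 3.1 shows that the following hypotheses of Theorem KW can be omitted:

(a) strict convexity of $E$ and weak sequential continuity of $J$;

(b) the AKTT-condition and the condition $F(S)=\bigcap_nF(S_n)$;

(c) all conditions on $f$ and $A$ beyond Lipschitz continuity, and the bound $\gamma<\bar\gamma/\alpha$;

(d) the conditions $\liminf_n\beta_n>0$ and $\sum_n\alpha_n=\infty$.

The only property of $S_n$ used in the proof is $\|S_nx-\tilde x\|\le\|x-\tilde x\|$. Thus $S_n$ may be replaced by any nonexpansive mapping fixing $\tilde x$, in particular by a convex combination of such mappings. This gives [1, Theorems 3.7 and 3.10]. The choice $A=I$, $\gamma=1$, $f$ constant gives [1, Theorem 3.5].

The rest of the paper justifies Remark 1.2(2) and plays no part in the proof above.

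**Remark 3.3.** Suppose that the $T_n$ satisfy (1.9). If $\varepsilon=0$, then $S_n=I$ and Theorem 3.1 applies. It also applies if $E$ is a Hilbert space and $\varepsilon\le1/2$. Indeed, then $K=1$, and with $u=x-y$ and $v=(I-T_n)x-(I-T_n)y$, condition (1.9) reads $2\langle v,u\rangle\ge(1-\varepsilon)\|v\|^2$. Hence
$$\|S_nx-S_ny\|^2=\|u-\varepsilon v\|^2\le\|u\|^2-\varepsilon(1-2\varepsilon)\|v\|^2\le\|u\|^2.$$

The next two examples show that neither range of $\varepsilon$ can be enlarged. In both we take $f=0$, $A=I$, $\gamma=\bar\gamma=1$ and $\alpha=1/2$. We take $\Psi_1=\Psi_2=I$, with $L_i=c_i=1$ and $d_i=2$, so that (1.7) means $0<\rho_i<1/K^2$. The mappings $T_n=T$ are linear and independent of $n$, so the conditions in Remark 3.2(b) hold. Finally, $Q$ is a linear contraction, so $\Omega=\{0\}$, and (1.8) forces $\tilde x=0$.

**Example 3.4** (the real line, $1/2<\varepsilon<1$). Let $E=\mathbb R$, $k=(1+\varepsilon)/(1-\varepsilon)>3$ and $Tx=-kx$. Then (1.9) holds with equality, and $S_nx=(2-k)x$. With $M_1=M_2=0$ and $\rho_1=\rho_2=1/2$, we have $Qx=x/4$.

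Choose $\mu\in(0,1)$ so close to $1$ that $g=\mu(2-k)+(1-\mu)/4<-1$. Then choose $\beta\in(0,1/2)$ so small that $\beta+(1-2\beta)g\le-1$. The sequences $\beta_n=\beta$ and $\alpha_n=\beta/n$ satisfy (C1) and (C2), and
$$x_{n+1}=\big[\beta+(1-\beta-\alpha_n)g\big]x_n.$$
The bracket is at most $-1$, so $\{x_n\}$ diverges whenever $x_1\ne0$.

**Example 3.5** (a normed plane, $0<\varepsilon<1$). Let $E=\mathbb R^2$ with the $\ell^4$ norm. This space is strictly convex and 2-uniformly smooth. Its duality mapping is continuous, hence weakly sequentially continuous. Put $\tau=\varepsilon/K^2\in(0,1)$. For $s>0$ and $x=(\xi,\zeta)$, define
$$Tx=\Big(\frac{\xi+\varepsilon s\zeta}{\sqrt{1+\varepsilon s^2}},\,0\Big),\qquad \varphi(x)=\frac{\xi+8s^3\zeta}{1+16s^4},\qquad w=(1,2s).$$
The second coordinate of $x-Tx$ is $\zeta$, so the Cauchy–Schwarz inequality gives
$$\|Tx\|^2\le\xi^2+\varepsilon\zeta^2\le\|x\|^2+\varepsilon\|x-Tx\|^2.$$
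Since $T$ is linear, (1.9) holds.

Note that $\varphi(w)=1$ and that $\varphi$ is a multiple of $Jw$. Let $M_1x=\ker\varphi$ for $x\in\mathbb Rw$, and $M_1x=\emptyset$ otherwise. Then $M_1$ is $m$-accretive, and each of its resolvents is the projection $Px=\varphi(x)w$. Take $M_2=0$, $\rho_1=\rho_2=\rho$ and $\mu=1/2$. Then $Q=(1-\rho)^2P$, and $\mu S_n+(1-\mu)Q$ is the matrix
$$G_\rho=\tfrac12\big[(1-\tau)I+\tau T+(1-\rho)^2P\big],$$
whose entries are nonnegative. For $u=(1,s)$ we have $Tu=(\sqrt{1+\varepsilon s^2},0)$ and $\varphi(u)=1+O(s^4)$ as $s\to0$. Therefore
$$G_0u=\Big(1+\frac{\tau\varepsilon}{4}s^2+O(s^4),\ \frac{3-\tau}{2}s+O(s^5)\Big).$$
Fix $s$ so small that both coordinates of $G_0u$ exceed those of $u$. By continuity, there are $\rho\in(0,1/K^2)$ and $\lambda>1$ with $G_\rho u\ge\lambda u$ coordinatewise.

Let $x_1=u$, $\beta_n=1/2$ and $\alpha_n=(1-1/\lambda)/(2n)$. Then (C1) and (C2) hold, and $\frac12-\alpha_n\ge\frac1{2\lambda}$. If $x_n\ge u$ coordinatewise, then
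$$x_{n+1}=\tfrac12x_n+\big(\tfrac12-\alpha_n\big)G_\rho x_n\ge\tfrac12u+\tfrac1{2\lambda}\lambda u=u.$$
Thus $x_n\ge u$ for every $n$, and $\{x_n\}$ does not converge to $0$.
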